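# The Gauss–Newton method for systems with constant rank derivatives at and beyond the large residual threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kantorovich type theorems for the Gauss–Newton method on singular systems assume a contraction constant less than one, and they yield a least squares solution near the initial point. We study smooth systems with constant rank derivatives for which no such constant exists. The iterates can then oscillate across the manifold of solutions and drift along it. Suppose that the critical multiplier −1 is simple, that the other transversal multipliers are stable, and that a cubic coefficient is positive. We prove that the drift is a gradient ascent of $\|F'(x)^\dagger u\|^2$, where $u$ is the critical direction. Near a compact trapping region whose only critical point is a nondegenerate maximum, almost every sequence converges to this locally worst conditioned solution or, for slightly larger residuals, to a cycle of length two beside it. For systems of rank one whose oscillation stays in a thin band, an approximate version holds arbitrarily far beyond the threshold. For a multiple critical multiplier there is no such law: every polynomial vector field pointing into a ball is the drift of a polynomial system.

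*Keywords:* Gauss–Newton method; Constant rank; Large residual; Semilocal convergence; Period doubling

## 1. Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^m$ be differentiable. The basic iteration for solving $F(x)=0$ in the least squares sense is the Gauss–Newton method (GNM)

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,2,\dots,\tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. We consider singular systems, for which $F'$ has constant rank $r<n$. Their least squares solutions form manifolds, so one has to ask both whether GNM converges and which solution it finds.

The convergence theory goes back to Ben-Israel [5] and to Deuflhard and Heindl [9]. Häußler [11] proved a Kantorovich type theorem under the condition

$$\|F'(x')^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\bar\kappa\|x-x'\|\quad\text{for all }x,x'\in D,\tag{1.2}$$

with $\bar\kappa<1$. Hu, Shen and Li [12] sharpened his criterion, and further refinements appear in [2,10]. Other results for constant rank systems are given in [7,19,20]. These theorems restrict the size of the residual, directly or through (1.2), and they give a limit close to $x_0$.

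The restriction is governed by a symmetric operator $S$, the shape operator of the image of $F$ in the direction of the optimal residual. Condition (1.2) forces $\|S\|\le\bar\kappa$. When $F'$ is injective, it is classical that a solution attracts if $\|S\|<1$ and is unstable if $\|S\|>1$ (cf. [8,18]). At a nondegenerate minimizer, stability can be lost only through the eigenvalue $-1$. We call this the large residual threshold. To our knowledge, the motion of GNM along the solution manifold $Z$ of a singular system has not been analyzed at or beyond it.

The present paper carries out this analysis for smooth $F$.

* Let $-1$ be a simple eigenvalue of $S$ with eigenvector $u$, and let the other eigenvalues lie in $(-1,1)$. Then GNM climbs the function $\Phi(y)=\|F'(y)^\dagger u\|^2$ on $Z$. Near a compact trapping set on which a cubic coefficient is positive, almost every sequence accumulates only at critical points of $\Phi$. If the set contains a single critical point, and this is a nondegenerate maximum, then slightly larger residuals lead to a cycle of length two beside that point (Theorem 3.1).
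* An approximate version holds with no bound on $\|S\|$ if the oscillation has small amplitude. In rank one the oscillation may be arbitrarily irregular (Theorem 4.1). In higher rank we assume that the reduced iteration has an attracting cycle of length two (Theorem 4.2).
* If the eigenvalue $-1$ is multiple, the drift can follow any polynomial vector field that points into a ball (Theorem 5.1). In particular, there is a polynomial system on which the iterates accumulate on a whole circle, although the values converge and the steps tend to zero.

Thus, in the first two cases, GNM increases the very quantity that a Kantorovich criterion needs to be small, and it may travel a distance that does not shrink with the first step. The results are local in the directions transversal to $Z$, and their constants are not explicit.

We close the introduction with the nearest earlier work. The idea that an oscillation across a manifold of minimizers produces a slow gradient flow along it comes from the study of gradient descent with large steps [3,6,14]. MacDonald et al. [15] and MacDonald and Vidal [16] obtained normal forms for that method near the flattest minima. The rate $k^{-1/2}$ and the cycle of length two already appear in [15]. For gradient descent the critical multiplier varies along the manifold, so the drift can restore stability and stop. For GNM the multiplier is constant on $Z$, and this cannot happen. We know of no counterpart of Theorems 4.1 and 5.1 in those papers. Mascarenhas [17] gave divergent examples of a different kind for GNM with line searches.

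## 2. Preliminaries

All norms are Euclidean, and smooth means $C^\infty$. The letter $C$ denotes positive constants that may change from line to line. All $O(\cdot)$ estimates are uniform near compact subsets of the solution manifold.

Let $F$ be smooth on the open set $D$, with $\operatorname{rank}F'(x)=r$ for all $x\in D$ and $1\le r<n$. Fix a zero $x^*$ of $F'(\cdot)^\dagger F(\cdot)$, and put $p=F(x^*)$ and $T=\operatorname{im}F'(x^*)$. Then $p\perp T$. Let $Z$ be the connected component of $F^{-1}(p)$ that contains $x^*$. To vary the size of the residual we use the systems

$$F_\sigma=F+\sigma p,\qquad \sigma\ge0 .$$

**Lemma 2.1.** *Near each compact subset of $Z$, the map $\pi=\Pi_T(F-p)$ is a submersion into $T$, and GNM for $F_\sigma$ has the form*

$$x_+=x+\pi'(x)^\dagger g_\sigma(\pi(x)).\tag{2.1}$$

*Here $g_\sigma(t)$ is smooth in $(\sigma,t)$, $g_\sigma(0)=0$ and $g_\sigma'(0)=(1+\sigma)S-I$. The symmetric operator $S$ on $T$ is given by*

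$$\langle Ss,s'\rangle=-\langle p,F''(z)(F'(z)^\dagger s,F'(z)^\dagger s')\rangle\tag{2.2}$$

*and does not depend on $z\in Z$. If (1.2) holds near a point of $Z$, then $\|S\|\le\bar\kappa$.*

**Proof.** By the constant rank theorem, $F$ maps a neighborhood of each $z\in Z$ submersively onto an $r$-dimensional submanifold of $\mathbb R^m$. The germ of this submanifold at $p$ is locally constant in $z$, hence constant on $Z$. Its tangent space is $T$, so it is parametrized by $\gamma(t)=p+t+\chi(t)$, where $\chi(t)\in T^\perp$, $\chi(0)=0$ and $\chi'(0)=0$. Thus $F=\gamma\circ\pi$ near compact subsets of $Z$, and $\pi$ is a submersion there.

Since $\gamma'$ is injective and $\pi'$ is surjective, $F'^\dagger=\pi'^\dagger\gamma'^\dagger$. This gives (2.1) with

$$g_\sigma(t)=-\big(I+\chi'(t)^T\chi'(t)\big)^{-1}\big(t+\chi'(t)^T((1+\sigma)p+\chi(t))\big).$$

Hence $g'_\sigma(0)=(1+\sigma)S-I$, where $\langle Ss,s'\rangle=-\langle p,\chi''(0)(s,s')\rangle$. This agrees with (2.2) because $p\perp T$.

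Finally, let $Ss=\mu s$ with $s$ small, and take $x=z$ and $x'=z+\pi'(z)^\dagger s$ in (1.2). The left side is $\|F'(x')^\dagger p\|=|\mu|\,\|x'-z\|+O(\|s\|^2)$. Therefore $|\mu|\le\bar\kappa$. □

In the next lemma, $\pi$ is any smooth submersion into a Euclidean space and $Z$ is a component of $\pi^{-1}(0)$. Write $V(x)=\pi'(x)^\dagger$. In the setting of Lemma 2.1, $V(y)$ is the restriction of $F'(y)^\dagger$ to $T$ when $y\in Z$.

Near a compact subset of $Z$ we use the coordinates $(y,t)$, where $y$ is the point of $Z$ nearest to $x$ and $t=\pi(x)$. Then $x=y+V(y)t+O(\|t\|^2)$. Let $P_y$ be the orthogonal projection onto the tangent space of $Z$ at $y$, let $\nabla$ be the gradient on $Z$, and set

$$B_y(t,s)=P_y\,V'(y)[V(y)t]\,s .$$

**Lemma 2.2.** *One has*

$$B_y(t,t)=-\tfrac12\nabla\|V(y)t\|^2.\tag{2.3}$$

*If $x$ has coordinates $(y,t)$ and $t,s$ are small, then $x_+=x+V(x)s$ has coordinates*

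$$t_+=t+s+O(\|s\|^2),\qquad y_+=y+B_y(t,s)+O(\|t\|^3+\|s\|^3).\tag{2.4}$$

**Proof.** Put $G=(\pi'\pi'^T)^{-1}$, so that $V=\pi'^TG$ and $\|Vt\|^2=\langle t,Gt\rangle$. Let $\xi$ be tangent to $Z$ at $y$. Since $P_y\pi'(y)^T=0$,

$$\langle B_y(t,s),\xi\rangle=\langle Gs,\pi''(Vt,\xi)\rangle .$$

The derivative of $\langle t,Gt\rangle$ along $\xi$ is $-2\langle Gt,\pi''(\xi,Vt)\rangle$. This proves (2.3).

The formula for $t_+$ is Taylor's formula. Next,

$$V(x)s=V(y)s+V'(y)[V(y)t]s+O(\|t\|^2\|s\|),$$

and both $x-y$ and $V(y)s$ are normal to $Z$ at $y$. Hence, up to third order terms, $x_+=y+\nu+B_y(t,s)$, where $\nu$ is normal and $\|\nu\|=O(\|t\|+\|s\|)$. The nearest point map sends $y+\nu$ to $y$, and its derivative there is $P_y+O(\|\nu\|)$. The formula for $y_+$ follows. □

Let $\Phi$ be a smooth function on $Z$. A *trapping set* is a compact connected component $\mathcal K$ of $\{\Phi\ge\ell\}$, where $\ell$ is a regular value of $\Phi$. It is *simple* if it contains exactly one critical point $y^*$ of $\Phi$ and the Hessian at $y^*$ is negative definite. A trapping set need not be small: if $Z$ is compact, then $Z$ is one.

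For $\ell'<\ell$ close to $\ell$, let $\mathcal N$ be the component of $\{\Phi\ge\ell'\}$ containing $\mathcal K$. It is compact, it shrinks to $\mathcal K$ as $\ell'\to\ell$, and all its critical points lie in the interior of $\mathcal K$.

**Lemma 2.3.** *There is a constant $C$ such that the following holds for all small $\delta>0$. Let $\{y_k\}\subset Z$ be a finite or infinite sequence which satisfies, whenever $y_k\in\mathcal N$,*

$$\|y_{k+1}-y_k-\eta_k\nabla\Phi(y_k)\|\le\delta\eta_k+\beta_k,$$

*where $0\le\eta_k\le\delta^2$, $\beta_k\ge0$ and $\sum\beta_k\le\delta$.*

(a) *If $\operatorname{dist}(y_0,\mathcal K)\le\delta$, then all $y_k$ lie in $\mathcal N$.*

(b) *If $\mathcal K$ is simple, all $y_k$ lie in $\mathcal N$ and $\sum\eta_k=\infty$, then $\limsup\|y_k-y^*\|\le C\delta$.*

**Proof.** By Taylor's formula,

$$\Phi(y_{k+1})\ge\Phi(y_k)+\eta_k\big(\tfrac12\|\nabla\Phi(y_k)\|^2-C\delta^2\big)-C\beta_k.\tag{2.5}$$

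If $\Phi(y_k)\le\ell$, the gradient is bounded away from zero, so $\Phi(y_{k+1})\ge\Phi(y_k)-C\beta_k$. If $\Phi(y_k)>\ell$, then $\Phi(y_{k+1})\ge\ell-C\delta$. Thus $\Phi(y_k)\ge\ell-C\delta$ throughout. The steps have length $O(\delta)$, so the sequence cannot cross the boundary of $\mathcal N$, where $\Phi=\ell'$. This proves (a).

For (b), put $\Psi=\Phi(y^*)-\Phi$. On $\mathcal N$ we have $\|y-y^*\|^2\le C\Psi(y)$ and $\Psi\le C\|\nabla\Phi\|^2$. Hence (2.5) gives

$$\Psi(y_{k+1})\le(1-\eta_k/C)\Psi(y_k)+C\delta^2\eta_k+C\beta_k,$$

and so $\limsup\Psi(y_k)\le C\delta^2$. □

## 3. Semilocal convergence analysis of the GNM near the threshold

Throughout this section we assume:

**(H)** $-1$ is a simple eigenvalue of $S$, with unit eigenvector $u$, and all other eigenvalues lie in $(-1,1)$.

Then $Z$ consists of local minimizers of $\|F\|$, and (1.2) fails near $Z$ for every $\bar\kappa<1$. Put

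$$\Phi(y)=\|F'(y)^\dagger u\|^2,\qquad y\in Z.\tag{3.1}$$

Write $t=au+w$ with $w\perp u$, and similarly $t_+=a_+u+w_+$ for the next iterate. For $\sigma=0$ and fixed $y$, expand $a_+$ and $w_+$ in powers of $(a,w)$. Let $q_1(y)a^2$, $a\langle q_2(y),w\rangle$ and $q_3(y)a^3$ be the terms of these types in $a_+$. Let $q_4(y)a^2$ be the term of this type in $w_+$. Define

$$h=(I-S)^{-1}q_4,\qquad c=q_3+q_1^2+\langle q_2,h\rangle.\tag{3.2}$$

The function $c$ is the usual cubic coefficient of a period doubling (cf. [13]). We pass to the coordinates $(y,\alpha,\omega)$, where

$$\alpha=a-\tfrac12q_1(y)a^2,\qquad \omega=w-h(y)a^2,$$

and we write $\rho=|\alpha|+\|\omega\|$. Near $Z$ this is comparable to $\|t\|$. Two lemmas precede the main theorem.

**Lemma 3.1.** *For small $\rho$ and $\sigma$, one step of GNM for $F_\sigma$ is given by*

$$\alpha_+=-(1+\sigma)\alpha+c(y)\alpha^3+O(\rho\|\omega\|+\alpha^4+\sigma\alpha^2),\tag{3.3}$$

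$$\omega_+=(1+\sigma)S\omega+O(\rho\|\omega\|+|\alpha|^3+\sigma\alpha^2),\tag{3.4}$$

$$y_+=y+\alpha^2\nabla\Phi(y)+O(\rho\|\omega\|+|\alpha|^3+\sigma\alpha^2).\tag{3.5}$$

**Proof.** Let $E_4$ and $E_3$ denote remainders of the sizes appearing in (3.3) and (3.4), respectively. By Lemmas 2.1 and 2.2, the linear part of $t_+$ is $(1+\sigma)St$, and $y_+-y=O(\rho^2)$. Substituting $w=ha^2+\omega$ in the Taylor expansions gives

$$a_+=-(1+\sigma)a+q_1a^2+(q_3+\langle q_2,h\rangle)a^3+E_4,$$

$$w_+=(1+\sigma)S\omega+(Sh+q_4)a^2+E_3 .$$

In particular $a_+^2=a^2-2q_1a^3+E_4$. Replacing $y_+$ by $y$ in $q_1(y_+)a_+^2$ and $h(y_+)a_+^2$ costs $O(\rho^4)$. Since $Sh+q_4=h$, we obtain (3.3) and (3.4).

Finally, $t=\alpha u+O(\|\omega\|+\alpha^2)$ and $g_\sigma(t)=-2\alpha u+O(\|\omega\|+\alpha^2+\sigma|\alpha|)$. By (2.3), $B_y(\alpha u,-2\alpha u)=\alpha^2\nabla\Phi(y)$. So (3.5) follows from (2.4). □

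Fix a compact set $\mathcal N\subset Z$ and a number $\theta<1$ larger than the norm of $S$ on $u^\perp$. For small $\varepsilon_1>0$ let

$$\mathcal R=\{y\in\mathcal N,\ \rho\le\varepsilon_1\}.$$

Given a sequence generated by GNM, write $\eta_k=\alpha_k^2$ and $\delta_k=\sigma+\eta_k^{1/2}$. Let $k_0\le\infty$ be the first index such that $\alpha_k\neq0$ and $\|\omega_k\|\le|\alpha_k|$.

**Lemma 3.2.** *If $\varepsilon_1$ is small and $0\le\sigma\le\varepsilon_1$, then (a) and (b) hold up to the first exit from $\mathcal R$.*

(a) *For $k\le k_0$, one has $\rho_k\le C\theta^k\rho_0$ and $\|y_k-y_0\|\le C\rho_0^2$.*

(b) *For $k\ge k_0$, the $\alpha_k$ are nonzero and alternate in sign, $\|\omega_k\|\le|\alpha_k|$, and*

$$\|\omega_k\|\le C(\eta_k\delta_k+\theta^k\rho_0),\tag{3.6}$$

$$\log\frac{\eta_{k+1}}{\eta_k}=2\sigma-2c(y_k)\eta_k+O\big((\sigma+\eta_k)\delta_k+\theta^k\rho_0\big),\tag{3.7}$$

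$$y_{k+1}=y_k+\eta_k\nabla\Phi(y_k)+O(\eta_k\delta_k+\theta^k\rho_0).\tag{3.8}$$

*If the sequence never leaves $\mathcal R$, the terms $\theta^k\rho_0$ can be omitted for large $k$.*

(c) *The initial points whose sequences stay in $\mathcal R$ and have $k_0=\infty$ form a null set.*

**Proof.** For $k<k_0$, either $\rho_k=0$ or $|\alpha_k|<\|\omega_k\|$. In the latter case (3.4) gives $\|\omega_{k+1}\|\le\theta\|\omega_k\|$. Together with $\rho_{k+1}\le C\rho_k$ and $\|y_{k+1}-y_k\|\le C\rho_k^2$, this proves (a).

Suppose $\alpha_k\ne0$ and $\|\omega_k\|\le|\alpha_k|$. Then

$$\alpha_{k+1}/\alpha_k=-1+O(\varepsilon_1),\qquad\|\omega_{k+1}\|\le\theta\|\omega_k\|+C\eta_k\delta_k .$$

Hence the two assumptions persist. The ratio of consecutive values of $\eta_k\delta_k$ is $1+O(\varepsilon_1)$, so (3.6) follows by induction from (a). Inserting (3.6) in (3.3) and (3.5) gives (3.7) and (3.8). The same bound on the ratios shows that $\theta^k/\eta_k^{3/2}\to0$, which proves the last claim of (b).

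For (c), take two such sequences with the same $y_0$ and $\omega_0$. Let $b_k$ be the distance between their $\alpha$-coordinates. Let $v_k$ be the sum of the distances between their $y$-coordinates and their $\omega$-coordinates. The map defining GNM differs from

$$(y,\alpha,\omega)\mapsto(y,-(1+\sigma)\alpha,(1+\sigma)S\omega)$$

by a smooth map vanishing to second order at $\rho=0$. By (a),

$$v_{k+1}\le v_k+C\varepsilon_1\theta^k(v_k+b_k),\qquad b_{k+1}\ge b_k-C\varepsilon_1\theta^k(v_k+b_k).$$

If $v_j\le b_j$ for all $j\le k$, the second inequality gives $b_j\le2b_{k+1}$ for $j\le k$. The first then gives $v_{k+1}\le C\varepsilon_1b_{k+1}\le b_{k+1}$, since $v_0=0$. By induction $b_k\ge b_0/2$ for all $k$. But $b_k\to0$, so $b_0=0$.

Thus the Borel set in question meets each line in the $\alpha$-direction at most once, and Fubini's theorem applies. □

We can now state the main theorem of this section.

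**Theorem 3.1.** *Assume* (H), *and let $\mathcal K$ be a trapping set of $\Phi$ on which $c>0$. There is $\varepsilon>0$ such that, for $0\le\sigma\le\varepsilon$ and $\operatorname{dist}(x_0,\mathcal K)\le\varepsilon$, GNM for $F_\sigma$ is well defined. For each such $\sigma$ and almost every such $x_0$, the following hold.*

(i) *Let $\sigma=0$. Then $\|F(x_k)-p\|$ has exact order $k^{-1/2}$, and every accumulation point of $\{x_k\}$ is a critical point of $\Phi$ in $\mathcal K$. If these critical points are isolated, or if $F$ is real analytic, then $\{x_k\}$ converges. In particular, $x_k\to y^*$ if $\mathcal K$ is simple.*

(ii) *Let $\sigma>0$ and let $\mathcal K$ be simple. Then $\{x_{2k}\}$ and $\{x_{2k+1}\}$ converge linearly to the two points of a cycle $\{x^+,x^-\}$. This cycle does not depend on $x_0$, and*

$$x^\pm=y^*+O(\sqrt\sigma),\qquad F(x^\pm)=p\pm\sqrt{\sigma/c(y^*)}\;u+O(\sigma).\tag{3.9}$$

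**Proof.** Choose $\mathcal N$ as in Section 2, with $0<c_0\le c\le c_1$ on $\mathcal N$. If $\varepsilon_1$ is small, (3.7) gives, for $k\ge k_0$,

$$\sigma-3c_1\eta_k-C\theta^k\rho_0\le\log\frac{\eta_{k+1}}{\eta_k}\le3\sigma-c_0\eta_k+C\theta^k\rho_0.\tag{3.10}$$

The right inequality and Lemma 3.2(a) show that $\eta_k\le C(\rho_0^2+\sigma)$ and $\rho_k\le C\sqrt\varepsilon$ up to the first exit from $\mathcal R$. Lemma 2.3(a), applied from the index $k_0$ with $\delta=C\sqrt\varepsilon$, keeps $y_k$ in $\mathcal N$. So there is no exit if $\varepsilon$ is small.

By Lemma 3.2(c) we may assume $k_0<\infty$. From now on $k$ is large, and the terms $\theta^k\rho_0$ are omitted.

*Proof of* (i). By (3.7),

$$\eta_{k+1}^{-1}-\eta_k^{-1}=2c(y_k)+O(\eta_k^{1/2})\in[c_0,3c_1].$$

Hence $\eta_k$ has exact order $1/k$. Since $F(x_k)-p=\alpha_ku+O(\eta_k)$, the first claim follows. By (3.8),

$$\Phi(y_{k+1})-\Phi(y_k)\ge\tfrac12\eta_k\|\nabla\Phi(y_k)\|^2-C_1\eta_k^2\tag{3.11}$$

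for some constant $C_1$. So $\Phi(y_k)$ has a limit $\Phi_\infty$, and $\sum\eta_k\|\nabla\Phi(y_k)\|^2<\infty$.

The gradient changes by $O(\eta_k)$ per step, and $\sum\eta_k=\infty$. Hence each late index with $\|\nabla\Phi(y_k)\|\ge d>0$ starts a block of terms contributing at least $d^3/C$ to the convergent series. Therefore $\nabla\Phi(y_k)\to0$. The steps tend to zero, so the set of accumulation points is connected. It is a single point if the critical points are isolated.

Now let $F$ be analytic, so that $Z$ and $\Phi$ are analytic. Łojasiewicz's inequality (cf. [1]) states that near a critical point $\bar y$,

$$|\Phi-\Phi(\bar y)|^\vartheta\le C\|\nabla\Phi\|\quad\text{for some }\vartheta\in[\tfrac12,1).$$

By compactness of the set of accumulation points, $|\Phi_\infty-\Phi(y_k)|^\vartheta\le C\|\nabla\Phi(y_k)\|$ for one such $\vartheta$ and all large $k$. Put

$$E_k=\Phi_\infty-\Phi(y_k)+(C_1+1)\sum_{j\ge k}\eta_j^2,\qquad n_k=\|\nabla\Phi(y_k)\|+\eta_k^{1/2}.$$

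By (3.11), $E_k-E_{k+1}\ge\frac14\eta_kn_k^2$, so $E_k$ decreases to zero. Since $\sum_{j\ge k}\eta_j^2\le C\eta_k$, we also have $E_k^\vartheta\le Cn_k$. Concavity and (3.8) now give

$$\|y_{k+1}-y_k\|\le C\eta_kn_k\le C\big(E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\big).$$

Hence $\{y_k\}$ converges, and so does $\{x_k\}$.

*Proof of* (ii). Put $\lambda=\sqrt\sigma$ and $c^*=c(y^*)$. By (3.10), eventually $\sigma/C\le\eta_k\le C\sigma$. Lemma 2.3(b) with $\delta=C\lambda$ then gives $\|y_k-y^*\|\le C\lambda$ for large $k$. So (3.7) becomes

$$\log(\eta_{k+1}/\eta_k)=2\sigma\big(1-c^*\eta_k/\sigma+O(\lambda)\big),$$

and eventually $|c^*\eta_k/\sigma-1|\le C\lambda$.

Introduce $\xi=|\alpha|/\lambda$ and $\zeta=\omega/\lambda^2$. As a chart for $y$, use the orthogonal projection onto the tangent space at $y^*$. By the above and (3.6), the sequence eventually alternates between the two convex boxes

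$$\|y-y^*\|\le C\lambda,\qquad|\xi-(c^*)^{-1/2}|\le C\lambda,\qquad\|\zeta\|\le C\lambda,$$

one for each sign of $\alpha$. The constant $C$ is independent of $x_0$ and $\sigma$. On each box, Lemma 3.1 reads

$$\begin{aligned}
y_+&=y+\lambda^2\xi^2\nabla\Phi(y)+\lambda^3R_1,\\
\xi_+&=\xi+\lambda^2(\xi-c(y)\xi^3)+\lambda^2R_2,\\
\zeta_+&=S\zeta+\lambda R_3 .
\end{aligned}$$

The $R_i$ are smooth in $(\lambda,y,\xi,\zeta)$, because each is a smooth remainder divided by a power of $\lambda$ to whose order it vanishes. Moreover $R_2=0$ when $\lambda=0$ and $\zeta=0$.

Consequently, in the variables $((y,\xi),\zeta)$, the Jacobian on either box is

$$\begin{pmatrix}I+\lambda^2M+O(\lambda^3)&O(\lambda^2)\\O(\lambda)&S+O(\lambda)\end{pmatrix},\qquad M=\begin{pmatrix}\nabla^2\Phi(y^*)/c^*&0\\ *&-2\end{pmatrix}.$$

The eigenvalues of $M$ are negative. Hence there are a norm $\|\cdot\|_M$ and a number $\mu>0$ such that $\|I+\lambda^2M\|_M\le1-2\mu\lambda^2$ for small $\lambda$. In the norm $\|(y,\xi)\|_M+\lambda^{3/2}\|\zeta\|$, the Jacobian then has norm at most $1-\mu\lambda^2$.

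Since $x_k$ and $x_{k+2}$ lie in the same box, their distance decreases geometrically. So the even and odd subsequences converge linearly, and their limits form a cycle. The same contraction shows that the boxes contain only one such cycle. Finally, (3.9) follows from the definition of the boxes. □

The Kantorovich type theorems keep the whole sequence near $x_0$ when the first step is short. At the threshold this fails near every noncritical solution, whatever the sign of $c$.

**Corollary 3.1.** *Assume* (H) *and $\sigma=0$. Each $\bar y\in Z$ with $\nabla\Phi(\bar y)\ne0$ has a neighborhood $U$ such that almost every sequence generated by GNM from a point of $U$ leaves $U$.*

**Proof.** Let $\mathcal N$ be a compact neighborhood of $\bar y$ in $Z$ without critical points, and take $U=\mathcal R$ with $\varepsilon_1$ small. Suppose a sequence stays in $U$ and has $k_0<\infty$. By (3.7), $\eta_{k+1}^{-1}-\eta_k^{-1}\le C$ for large $k$, so $\sum\eta_k=\infty$. By (3.8), $\Phi(y_{k+1})\ge\Phi(y_k)+\eta_k/C$ for large $k$. This contradicts the boundedness of $\Phi$ on $\mathcal N$. Lemma 3.2(c) completes the proof. □

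**Remark 3.1.** Suppose only that all eigenvalues of $S$ are less than $1$ and that the smallest one, $\mu_0$, is simple, with unit eigenvector $u$. Multiply the step in (1.1) by $(2+\sigma)/(1-\mu_0)$. The linear part of $t_+$ is then $-1-\sigma$ on $u$ and has norm less than one on $u^\perp$, for small $\sigma$. The proofs above use only this property and smoothness. So Theorem 3.1 also holds for this relaxed method at its critical step length, with $c$ computed from the relaxed step.

**Example 3.1.** Let

$$F=\big(f,\ \kappa+\tfrac12f^2\big),\qquad f(\xi_1,\xi_2)=(1+\xi_1^2)\xi_2 .$$

The minimizers are the points $(y,0)$. Here $S=-\kappa$ and $\Phi(y)=(1+y^2)^{-2}$, so every interval $[-R,R]$ is a simple trapping set. For $\kappa=1$, direct expansion gives

$$t_+=-t+c(y)t^3+O(t^5),\qquad c(y)=\frac32+\frac{16y^2}{(1+y^2)^4}>0 .$$

Thus almost every sequence starting close enough to $[-R,R]\times\{0\}$ converges to the origin, however large $R$ is. For $\kappa$ slightly greater than $1$, it converges to the cycle $\big(0,\pm\sqrt{2(\kappa-1)/3}\big)$.

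## 4. Analysis of the GNM far beyond the threshold

When $\|S\|$ is large, the oscillation is no longer described by a cubic normal form. In rank one, the drift does not depend on its details.

**Theorem 4.1.** *Let $f$ be a smooth function on $D$ without critical points, and let $Z$ be a component of $f^{-1}(0)$. Let $\mathcal K$ be a simple trapping set of $\Phi=\|f'\|^{-2}$. There are $\varepsilon_0,C>0$, depending only on $f$ and $\mathcal K$, with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$, let $\gamma:\mathbb R\to\mathbb R^m$ be a smooth curve with $\gamma'\neq0$, and put $g=-\langle\gamma',\gamma\rangle/\|\gamma'\|^2$. Suppose that $0$ is the only zero of $g$ in $[-\varepsilon,\varepsilon]$, that $g'(0)<-2$, and that*

$$|t+g(t)|\le\varepsilon/2\quad\text{for all }|t|\le\varepsilon.\tag{4.1}$$

*If $\operatorname{dist}(x_0,\mathcal K)\le\varepsilon$ and $|f(x_0)|\le\varepsilon$, then GNM for $F=\gamma\circ f$ is well defined, and either $f(x_k)=0$ for some $k$, or*

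$$\limsup_{k\to\infty}\|x_k-y^*\|\le C\varepsilon .$$

**Proof.** Put $V=f'^\dagger$, $t_k=f(x_k)$ and $s_k=g(t_k)$, so that $x_{k+1}=x_k+s_kV(x_k)$. Let $Y(x)$ be the point at which the integral curve of $V$ through $x$ meets $Z$. This map is smooth near $\mathcal N$, and $x=Y(x)+O(|f(x)|)$. It satisfies $Y'V=0$, and $Y'(y)=P_y$ on $Z$.

Differentiating $Y'V=0$ along $V$ and using (2.3), we get

$$Y''(x)(V,V)=-Y'(x)V'(x)V(x)=\tfrac12\nabla\Phi(Y(x))+O(|f(x)|).$$

Suppose that $|t_k|\le\varepsilon$ and $Y(x_k)\in\mathcal N$. Then $|s_k|\le3\varepsilon/2$ by (4.1), and Taylor's formula gives

$$|t_{k+1}|\le\tfrac12\varepsilon+C\varepsilon^2\le\varepsilon,\qquad Y(x_{k+1})=Y(x_k)+\tfrac14s_k^2\,\nabla\Phi(Y(x_k))+O(\varepsilon s_k^2).$$

The constants do not involve $\gamma$. Apply Lemma 2.3 with $\eta_k=s_k^2/4$ and $\delta=C\varepsilon$. Part (a) shows that these relations hold for all $k$. Part (b) gives the asserted bound if $\sum s_k^2=\infty$.

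If $\sum s_k^2<\infty$, then $g(t_k)\to0$, and so $t_k\to0$. Hence $t_{k+1}=(1+g'(0)+o(1))t_k$. Since $|1+g'(0)|>1$, this forces $t_k=0$ for some $k$. □

**Example 4.1.** Let $\kappa>1$ be arbitrary and $\gamma(t)=(t,\ \varepsilon+\kappa t^2/(2\varepsilon))$. Then $S=-\kappa$. With $\tau=\kappa t/\varepsilon$,

$$t+g(t)=t\,\frac{\tau^2/2-\kappa}{1+\tau^2}.$$

The modulus of this expression is at most $\max\{|t|/2,\varepsilon/2\}$. So Theorem 4.1 applies for every $\kappa>1$, as soon as the optimal residual norm $\varepsilon$ is at most $\varepsilon_0$.

In higher rank we assume that the reduced iteration has an attracting cycle of length two. Let $\pi:D\to\mathbb R^r$ be a smooth submersion, and let $Z$ be a component of $\pi^{-1}(0)$. Let $\gamma:\mathbb R^r\to\mathbb R^m$ be a smooth immersion, and let $R(t)=t-\gamma'(t)^\dagger\gamma(t)$ be its Gauss–Newton map.

**Theorem 4.2.** *Suppose that $R$ interchanges two distinct points $t^+$ and $t^-$, and that $(R\circ R)'(t^+)$ has spectral radius less than one. Put $u=t^+-t^-$, and let $\mathcal K$ be a simple trapping set of $\Phi=\|\pi'^\dagger u\|^2$. There are a neighborhood $U$ of $t^+$ and a constant $C$ such that, for all small $\varepsilon>0$, GNM for $\varepsilon\gamma(\pi/\varepsilon)$ satisfies*

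$$\limsup_{k\to\infty}\|x_k-y^*\|\le C\varepsilon$$

*whenever $x_0$ has coordinates $(y_0,t_0)\in\mathcal K\times\varepsilon U$.*

**Proof.** Put $\hat t_k=\pi(x_k)/\varepsilon$. By (2.4), $\hat t_{k+1}=R(\hat t_k)+O(\varepsilon)$ as long as $y_k$ stays near $\mathcal N$. In a suitable norm, $R\circ R$ contracts a ball $U$ around $t^+$ by a factor $\theta<1$. Hence

$$\|\hat t_{2j}-t^+\|+\|\hat t_{2j+1}-t^-\|\le C(\theta^j+\varepsilon).$$

By (2.3), $B_y(t^+,-u)+B_y(t^-,u)=-B_y(u,u)=\frac12\nabla\Phi(y)$. Two applications of (2.4) therefore give

$$y_{2j+2}=y_{2j}+\tfrac12\varepsilon^2\nabla\Phi(y_{2j})+O(\varepsilon^3+\varepsilon^2\theta^j).$$

Lemma 2.3 with $\delta=C\varepsilon$ completes the proof. □

We end this section with an example in which $\Phi$ has no maximum. The drift then leads to a point where the rank drops, and GNM converges although $\|S\|>1$.

**Example 4.2.** Let $F=(t,\kappa+\frac12t^2)$ with $t=\xi_1\xi_2$ and $1<\kappa<3$. The global minimizers form the two coordinate axes, and $S=-\kappa$ at each of them except the origin. Put

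$$\nu=\frac{1+\kappa+t^2/2}{1+t^2}\in\left(\tfrac12,\,1+\kappa\right].$$

For $x\neq0$, one step of GNM is $x_+=x-\nu t(\xi_2,\xi_1)/\|x\|^2$. Hence

$$\|x_+\|^2=\|x\|^2-\nu(4-\nu)\frac{t^2}{\|x\|^2},\qquad t_+=t\Big(1-\nu+\frac{\nu^2t^2}{\|x\|^4}\Big).$$

The norms decrease. If they do not tend to zero, the first identity gives $t_k\to0$. The factor in the second then tends to $-\kappa$, so $t_k=0$ for some $k$.

Each $t_k$ is a rational function of $x_0$. It is not identically zero, since on the invariant diagonal $\xi_1=\xi_2$ the iteration is the nonconstant rational map $t\mapsto t(1-\nu/2)^2$. So for almost every $x_0\in\mathbb R^2$, GNM converges to the global minimizer $0$. In contrast, the minimizer of the injective system $t\mapsto(t,\kappa+\frac12t^2)$ is repelling.

## 5. The case of a multiple critical eigenvalue

When the eigenvalue $-1$ is multiple, the direction of the oscillation can turn as the iterates move. The next theorem shows that the gradient structure is then lost completely.

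**Theorem 5.1.** *Let $v$ be a polynomial vector field on $\mathbb R^d$ such that $\langle v(y),y\rangle<0$ for $\|y\|=R$. There is a polynomial map $F:\mathbb R^{d+1}\times\mathbb R^d\to\mathbb R^{d+2}$ with the following properties.*

(i) *The derivative $F'$ has constant rank $d+1$ near $Z=\{0\}\times\mathbb R^d$. The points of $Z$ are global minimizers of $\|F\|$, and $S=-I$.*

(ii) *For all small $\varepsilon>0$ and $0\le\sigma\le\varepsilon$, there is an open set of initial points, projecting onto $\{\|y\|<R\}$, from which GNM for $F_\sigma$ generates points $x_k=(\xi_k,y_k)$ satisfying*

$$y_{k+1}=y_k+\eta_kv(y_k)+O(\eta_k^{3/2}),\qquad\|\xi_k\|=O(\eta_k^{1/2}).\tag{5.1}$$

*Here $\|y_k\|<R$, $0<\eta_k<\varepsilon$ and $\sum\eta_k=\infty$.*

(iii) *If $\sigma=0$, then $\eta_k\to0$, and there is a solution of $\dot y=v(y)$ such that*

$$\|y_k-y(\tau_k)\|\le C\eta_k^{1/2}\quad\text{for all }k,\qquad\text{where }\tau_k=\sum_{j<k}\eta_j .$$

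*The accumulation points of $\{y_k\}$ form the $\omega$-limit set of this solution.*

**Proof.** Let $\tilde v$ be a field that equals $v$ for $\|y\|\le R+1$ and is globally Lipschitz with constant $K$. Put $\Lambda=2K+4$. Write $\xi=(a,b)\in\mathbb R\times\mathbb R^d$ and $L\xi=(a,b-ay)$, and define

$$\pi=L\xi+\Gamma(y,\xi),\qquad F=\big(\pi,\ 1+\tfrac12\|\pi\|^2\big).$$

Here $\Gamma$ is a cubic form in $\xi$, with coefficients polynomial in $y$, that will be chosen below. Since $L$ is invertible, (i) holds. In (2.1) we have

$$g_\sigma(t)=-\frac{2+\sigma+\|t\|^2/2}{1+\|t\|^2}\,t .$$

The step $(\Delta\xi,\Delta y)$ is determined by

$$\pi_\xi\Delta\xi+\pi_y\Delta y=g_\sigma(\pi),\qquad\Delta y=\pi_y^T\pi_\xi^{-T}\Delta\xi .$$

We work where $\|y\|\le R$ and $\sigma=O(\|\xi\|^2)$. To leading order, $\Delta\xi=-2\xi+O(\|\xi\|^3)$ and

$$\Delta y=2ab+O(\|\xi\|^4).$$

Insert these in the first equation and use Euler's identity $\Gamma_\xi\xi=3\Gamma$. This gives

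$$\xi_+=-(1+\sigma)\xi+4L^{-1}\Gamma+\tfrac32\|L\xi\|^2\xi+(0,2a^2b)+O(\|\xi\|^5).$$

Since $L$ is polynomial in $y$, we can choose $\Gamma$ so that the three cubic terms add up to

$$\big(\Lambda a^3,\ \ 3\Lambda a^2b-2\Lambda a^3v(y)-2a^2v'(y)b\big).$$

Put $\eta=2a^2$, $z=b/a$ and $w=z-v(y)$. Consider the open set

$$\mathcal U=\{\sigma/\Lambda<\eta<\varepsilon,\ \ \|w\|<\eta^{1/2},\ \ \|y\|<R\}.$$

On $\mathcal U$ we have

$$z_+=z-\Lambda\eta w+\eta v'(y)z+O(\eta^2),\qquad v(y_+)=v(y)+\eta v'(y)z+O(\eta^2).$$

Therefore

$$\begin{aligned}
\eta_+&=\eta\big(1+2\sigma-\Lambda\eta+O(\eta^2)\big),\\
w_+&=(1-\Lambda\eta)w+O(\eta^2),\\
y_+&=y+\eta\,(v(y)+w)+O(\eta^2).
\end{aligned}\tag{5.2}$$

We check that $\mathcal U$ is invariant for small $\varepsilon$. The ratio $\eta_+/\eta$ is $1+O(\varepsilon)$. It is greater than one if $\eta\le3\sigma/(2\Lambda)$, and less than one if $\eta\ge3\varepsilon/4$. So the bounds on $\eta$ persist. Next,

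$$\|w_+\|\le(1-\Lambda\eta)\eta^{1/2}+C\eta^2<\big(1-\tfrac12\Lambda\eta-C\eta^2\big)\eta^{1/2}\le\eta_+^{1/2}.$$

Finally, $\|y_+\|^2=\|y\|^2+2\eta\langle v(y),y\rangle+O(\eta^{3/2})$, so $\|y\|$ decreases near the sphere of radius $R$. This proves the invariance, and (5.1) follows from (5.2). Since $\eta_{k+1}^{-1}-\eta_k^{-1}\le C$, the series $\sum\eta_k$ diverges. Thus (ii) holds.

Let $\sigma=0$. Then $\eta_k-\eta_{k+1}\ge\Lambda\eta_k^2/2$, so $\eta_k\to0$ and $\sum\eta_k^2\le C\varepsilon$. By (5.2),

$$\eta_j\le2\eta_k\,e^{-\Lambda(\tau_j-\tau_k)}\quad\text{for }j\ge k .$$

We conclude with a standard shadowing argument (cf. [4]). Let $\varphi$ be the flow of $\tilde v$. By (5.1), $\|y_{j+1}-\varphi_{\eta_j}(y_j)\|\le C\eta_j^{3/2}$. Gronwall's inequality and the choice of $\Lambda$ give

$$\sum_{j\ge k}\big\|\varphi_{\tau_k-\tau_{j+1}}(y_{j+1})-\varphi_{\tau_k-\tau_j}(y_j)\big\|\le C\sum_{j\ge k}e^{K(\tau_{j+1}-\tau_k)}\eta_j^{3/2}\le C\eta_k^{1/2}.$$

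Hence $\bar y=\lim_j\varphi_{-\tau_j}(y_j)$ exists, and $\|y_k-\varphi_{\tau_k}(\bar y)\|\le C\eta_k^{1/2}$ for all $k$. For small $\varepsilon$, the curve $y(\tau)=\varphi_\tau(\bar y)$, $\tau\ge0$, stays in the ball of radius $R+1$, so it solves $\dot y=v(y)$. The last claim follows because $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$. □

**Corollary 5.1.** *There are a polynomial map $F:\mathbb R^5\to\mathbb R^4$ and a nonempty open set of initial points from which GNM has the following behavior. The iterates stay in a compact set on which $F'$ has constant rank. The values $F(x_k)$ converge, $\|F(x_k)\|$ tends to the global minimum, and $x_{k+1}-x_k\to0$. Yet the accumulation points of $\{x_k\}$ form a circle.*

**Proof.** Apply Theorem 5.1 with $\sigma=0$, $d=2$, $R=2$ and

$$v(y)=(1-\|y\|^2)y+Jy,$$

where $J$ is the rotation by a right angle. Take initial points in $\mathcal U$ with $\|y_0\|>1/2$. For small $\varepsilon$, the solution in (iii) has $y(0)\ne0$, so its $\omega$-limit set is the unit circle. □
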